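\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbb{F}_2}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\EX}{\mathrm{EXP}}

\begin{document}
\title{Polynomial complexity can fail for multi-user source coding and key agreement unless PSPACE = EXP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a memoryless multi-user problem that has short codes near its optimal rate must also have efficient ones, and show that the answer is no unless $\PS=\EX$. We construct fixed finite sources for (1) compression with side information at several decoders, (2) key agreement with helpers against an eavesdropper, and (3) key agreement with helpers under limited public communication. In each case the optimal rate is a known integer, and zero-error codes of block length $O(1/\epsilon^2)$ come within $\epsilon$ of it. Yet schemes of complexity polynomial in $1/\epsilon$ exist for all $\epsilon$ if and only if $\PS=\EX$. Complexity here counts only the block length and the description, randomness and memory needed to compute the messages. The negative result therefore covers all polynomial time schemes, even when construction and decoding are free. The proof uses the polynomial Freiman--Ruzsa theorem to force every nearly optimal code to play many copies of a two-prover game.
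\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} reach the capacity of symmetric memoryless channels with quasi-linear encoding and decoding. It was shown in \cite{gx,hau} that a gap $\epsilon$ to capacity needs only a block length polynomial in $1/\epsilon$, so that the whole scheme has complexity polynomial in $1/\epsilon$. Liu and Abbe \cite{la} carried this guarantee over to sources with side information, and from there to key agreement, Slepian--Wolf coding and multiple access. Among the next targets, they proposed key generation against an eavesdropper who has her own observation, and key generation with limited public communication. Later work treated all finite alphabets \cite{gv} and brought the block length close to the order $1/\epsilon^2$ of random coding \cite{gry,wang}.

These results suggest a general principle: if a memoryless problem has short codes near its optimal rate, then it has efficient ones. The hardness results that we know do not contradict it. Decoding a given linear code is NP-hard \cite{bmt}, but the designer may choose another code. Determining a capacity or deciding solvability can be NP-hard \cite{leditzky} or impossible \cite{li,ky,yashfe,gaussian}, but this does not concern a fixed problem whose limit is known and is approached by short codes. The lower bounds in \cite{sg} apply to a model of iterative decoding.

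In this paper we show that the principle is false unless polynomial space equals exponential time. We give fixed finite sources for
(i) lossless compression with one encoder and several decoders, each with its own side information and demand (Corollary~\ref{c1});
(ii) key agreement between two terminals, assisted by helpers, against an eavesdropper, with unlimited interactive public discussion (Corollary~\ref{c2});
(iii) the same key agreement problem with limited discussion and no eavesdropper's observation (Corollary~\ref{c3}).
In all three, block length $O(1/\epsilon^2)$ suffices with zero error, and the keys are perfectly secret. However, any scheme with gap $\epsilon$ can be turned into a program, of comparable length and memory, which decides an $\EX$-complete language on inputs of length $\epsilon^{-\Omega(1)}$. No linearity or other structure is assumed of the scheme. To our knowledge, this is the first separation between block length and computational complexity for a fixed memoryless problem.

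In particular, if $\PS\ne\EX$, neither of the two extensions proposed in \cite{la} holds in the multiterminal model of \cite{cn}, for polar codes or for any other family. Our sources are artificial and have a large, though fixed, number of users. Key agreement without helpers is not covered.

Several ingredients come from earlier work. Algebraic equations are expressed through functional dependencies in \cite{li,ky}, and periodic tilings in \cite{litiling}. Masking computed values with fresh source symbols is the device of \cite{eel}, and enforcing computations of all sizes by local rules goes back to \cite{robinson}. Our task is to make such constraints survive a slack of $\epsilon N$ bits at an arbitrary block length $N$, with only polynomial losses. For this we use the polynomial Freiman--Ruzsa theorem \cite{ggmt} and parallel repetition \cite{raz,rao}. Two-prover proofs \cite{bfl} then let a short block certify an exponentially long computation.

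\section{Source Construction}
This section builds a single object from which the three results follow. We first force the code to contain matrices, then force these matrices to be permutations which arrange the $N$ coordinates into tori, and finally run a game on each torus. Logarithms are to base two and $h$ is the binary entropy function. Implied constants depend only on the fixed system under consideration.

\subsection{Dependency Systems}
A \emph{dependency system} consists of a letter $X=(T,W)$, uniform on $\bb^{d_T}\times\bb^{d_W}$, and a finite list of pairs of functions of $X$. The pairs are written $Y_i\to V_i$, $i=1,\dots,k$, and the first is $T\to W$. We take $N$ independent letters, apply functions letter by letter, and omit the superscript $N$. Each bit of the letter gives a vector in $\bb^N$, called a \emph{track}. The tracks of $T$ are \emph{free} and those of $W$ are \emph{dependent}.

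A message $U$, jointly distributed with $X$, is \emph{$\delta$-good} if
\begin{align}
I(U;T)+\sum_{i=1}^k H(V_i|Y_i,U)\le\delta N.
\end{align}
It has \emph{complexity} at most $S$ if $N\le S$ and $U$ is computed from $X$ and at most $S$ fair random bits by a program of at most $S$ bits, which runs on a fixed universal machine in at most $S$ memory cells, output included. Neither the running time nor the cost of finding the program is restricted. An encoder of polynomial time or circuit size has polynomial complexity in this sense.

A set $E$ of blocks is an \emph{$r$-solution} if $|E|\ge2^{d_TN-r}$ and, for every $i$, each value of $Y_i$ occurs on $E$ with at most $2^r$ values of $V_i$. A subset of relative size $2^{-O(r)}$ is then an $O(r)$-solution. Under the uniform distribution on an $r$-solution,
\begin{align}\label{basic}
H(V_i|Y_i)\le r,\qquad H(T)\ge d_TN-2r.
\end{align}
Hence each free track has entropy at least $N-2r$ given the other free tracks.

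\begin{lemma}\label{lsol}
Let $1/N\le\delta\le1$. If there is a $\delta$-good message of complexity $S$, then there is a $6\delta N$-solution whose membership is decided by a program of length and memory $\poly(S)$.
\end{lemma}
\begin{proof}
The negative part of an information density has mean less than one. So the nonnegative variable
\begin{align*}
\big[\log\big(2^{d_TN}P(T|U)\big)\big]^++\sum_i\log\frac1{P(V_i|Y_i,U)}
\end{align*}
has mean at most $\delta N+1$. Put $\theta=\lceil2\delta N+2\rceil$. By Markov's inequality there is a value $u$ for which the set $E$ of blocks with
\begin{gather*}
P(X|u)>0,\qquad P(T|u)\le2^{\theta-d_TN},\\
P(V_i|Y_i,u)\ge2^{-\theta}\quad\text{for all }i
\end{gather*}
has probability at least $1/2$ given $U=u$. This set is a $(\theta+1)$-solution, and $\theta+1\le6\delta N$. Given $u$ and $\theta$, the probabilities above are computed in memory $\poly(S)$ by running through all blocks and random bits.
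\end{proof}

\subsection{Linearization}
We start from a \emph{core} letter $X_0=(T_0,W_0)$ with a list of core dependencies that includes $T_0\to W_0$. For a vector $b$, let $D_b$ be the diagonal matrix with diagonal $b$. We are also given finitely many noncommutative polynomials $p$ over $\bb$. Their variables are unknown $N\times N$ matrices $M_1,\dots,M_g$ and the matrices $D_b$ of the core tracks. We enlarge the core to a dependency system which tests the identities $p=0$.

Add free tracks $x,y,z$, dependent tracks $x_j,y_j$ for $j\le g$, and the dependencies
\begin{align}\label{dadd}
x\to(x_j)_j,\quad y\to(y_j)_j,\quad x+y\to(x_j+y_j)_j.
\end{align}
Next, read each monomial of each $p$ from right to left, keeping a current expression $e$ which starts as $z$. At a factor $D_b$, replace $e$ by the coordinatewise product $be$. At a factor $M_j$, create a dependent track $e'$, add the dependency
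\begin{align}\label{dstep}
x+e\to x_j+e',
\end{align}
and replace $e$ by $e'$. All these expressions are letter-by-letter functions of the source. Let $e_p$ be the sum of the final expressions of the monomials of $p$. Finally add
\begin{align}\label{dend}
X_0\to e_p\ \text{ for each }p,\qquad (T_0,z)\to(\text{all tracks }e'),
\end{align}
and $T\to W$, where $T$ and $W$ collect all free and all dependent tracks.

\begin{lemma}\label{llin}
(a) Let $\psi$ map blocks $T_0$ to blocks $W_0$, and let $\Omega\subseteq[N]$. Suppose that for each $u_0$ there are matrices $M_j(u_0)$ such that, on the set $W_0=\psi(T_0)+u_0$, the core dependencies hold exactly and all columns of every $p$ outside $\Omega$ vanish. Then there is a function $U_0$ of $X$, of $d_WN$ bits and independent of $T$, such that each $V_i$ is a function of $(Y_i,U_0,T_\Omega)$.

(b) Let $E$ be an $r$-solution with $r\ge1$. There are matrices $M_j$, and values for the vectors $x_j+M_jx$ and $e'+M_je$, such that the subset $E'\subseteq E$ with these values is an $O(r)$-solution on which the mean of each $\rk p$ is $O(r)$.
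\end{lemma}
\begin{proof}
Suppose that the matrices and all vectors $e'+M_je$ are fixed. Induction along each monomial gives
\begin{align}\label{ep}
e_p=pz+\chi_p(X_0)
\end{align}
for some function $\chi_p$.

(a) Let $U_0$ consist of $u_0=W_0+\psi(T_0)$ and all the vectors $x_j+M_jx$, $y_j+M_jy$ and $e'+M_je$, where $M_j=M_j(u_0)$. Given $T$, the dependent tracks are recovered from $U_0$ in their order of creation. Thus $W\mapsto U_0$ is a bijection for each $T$, and $U_0$ is independent of $T$. Once $U_0$ is fixed, every dependency other than $X_0\to e_p$ holds exactly. By \eqref{ep}, $e_p$ is then determined by $X_0$ and $z_\Omega$.

(b) We use two results on subsets of a vector space over $\bb$.
\begin{itemize}
\item Balog--Szemer\'edi--Gowers \cite[Sec.~2.5]{tv}: if $|\mathcal A|,|\mathcal B|,|\mathcal C|\le n$ and at least $n^2/K$ pairs in $\mathcal A\times\mathcal B$ have their sum in $\mathcal C$, then some $\mathcal A'\subseteq\mathcal A$ has $|\mathcal A'|\ge(2K)^{-O(1)}n$ and $|\mathcal A'+\mathcal A'|\le(2K)^{O(1)}n$.
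\item Polynomial Freiman--Ruzsa \cite{ggmt}: if $|\mathcal A'+\mathcal A'|\le K|\mathcal A'|$, then $\mathcal A'$ is covered by $2K^{12}$ cosets of a subspace of size at most $|\mathcal A'|$.
\end{itemize}
Put $\bar x=(x,(x_j)_j)$ and $\bar y=(y,(y_j)_j)$. By \eqref{dadd}, each of $\bar x$, $\bar y$ and $\bar x+\bar y$ takes at most $2^{N+r}$ values on $E$. Let $\mathcal A$ be the set of values of $\bar x$ that are taken at least $|E|2^{-N-r-1}$ times. They account for at least half of $E$. A value of $(x,y)$ is taken at most $2^{(d_T-2)N+r}$ times, so this half gives at least $2^{2N-2r-1}$ distinct pairs $(\bar x,\bar y)$.

The two results give a coset of a subspace $\mathcal H$, with $|\mathcal H|\le2^{N+r}$, which contains $2^{N-O(r)}$ points of $\mathcal A$. These points have $2^{N-O(r)}$ distinct values of $x$. Hence $\mathcal H_0=\mathcal H\cap\{x=0\}$ has size $2^{O(r)}$. A complement of $\mathcal H_0$ in $\mathcal H$ lies in the graph of a linear map $x\mapsto(M_jx)_j$, and one coset of this complement contains $2^{N-O(r)}$ points of $\mathcal A$. By the definition of $\mathcal A$, all the vectors $x_j+M_jx$ are therefore constant on a subset $E_1\subseteq E$ of relative size $2^{-O(r)}$.

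Take $X$ uniform on $E_1$, and let $\Gamma$ consist of $X_0$, $z$ and all tracks $e'$. Since $H(\Gamma|T_0,z)=O(r)$, \eqref{basic} gives $H(x|\Gamma)\ge N-O(r)$. Consider $\Delta=e'+M_je$, which is a function of $\Gamma$. On $E_1$ it equals $(x_j+e')+M_j(x+e)$ plus a constant. By \eqref{dstep},
\begin{align*}
H(\Delta)&\le H(\Delta|x+e)+I(\Gamma;x+e)\\
&\le r+N-H(x|\Gamma)=O(r).
\end{align*}
So the most likely joint value of all the $\Delta$'s has probability $2^{-O(r)}$. Fixing this value defines $E'$.

Now take $X$ uniform on $E'$. By \eqref{dend} and \eqref{ep}, $H(pz|X_0)\le r$. Using \eqref{basic} and $T_0\to W_0$,
\begin{align*}
N-O(r)\le H(z|X_0)\le r+N-\mathbb E\rk p,
\end{align*}
which proves the claim.
\end{proof}

\subsection{Local Rules}
The next lemma recognizes diagonal matrices and permutation matrices, up to a small rank.

\begin{lemma}\label{lrigid}
Let $M$ be an $N\times N$ matrix over $\bb$, and let $\lambda\ge1$.

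(a) If $\rk(MD_s+D_sM)\le\lambda$ for all $s\in\bb^N$, then $M$ is within rank $O(\lambda)$ of a diagonal matrix.

(b) If $\rk M\ge N-\lambda$ and for every $s$ there is a vector $b$ with $\rk(MD_s+D_bM)\le\lambda$, then $M$ is within rank $O(\lambda)$ of a permutation matrix.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Fix finitely many names for permutations, colors and labels. A \emph{frame} on $[N]$ assigns a permutation of $[N]$ to each permutation name and a vector in $\bb^N$ to each color name. The \emph{labels} are further vectors in $\bb^N$, and so are the \emph{coins} $\omega$. A \emph{condition} $\Psi(v)$ is a Boolean function of the colors, labels and coins at finitely many points $wv$, where the $w$ are fixed words in the permutations and their inverses. A \emph{rule} at the point $v$ has one of the forms
\begin{center}
``$\Psi(v)$ is false'',\qquad ``if $\Psi(v)$, then $wv=w'v$''.
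\end{center}

\begin{proposition}\label{prules}
Given finitely many rules and finitely many dependencies between labels, there is a dependency system with a free track $\omega$ and a dependent track for each label, which contains the given dependencies and satisfies the following.

(a) Suppose that, for some frame, the labels can be chosen as functions of $\omega$ so that their dependencies hold exactly and the rules always hold outside $\Omega$. Then the conclusion of Lemma~\ref{llin}(a) holds.

(b) Let $E$ be an $r$-solution, $1\le r\le N$, and let $E'$ be as in Lemma~\ref{llin}(b). There are a frame and a fixed offset for each label such that, when each label is read as its track plus its offset, the mean number over $E'$ of points violating a rule is $O(\sqrt{rN})$.
\end{proposition}
\begin{proof}
The free tracks of the core are $\omega$ and $s$. Its dependent tracks are the label tracks and a track $s_\pi$ for each permutation name $\pi$. The unknown matrices are $M_\pi$ and $M_{\pi^{-1}}$ for each $\pi$, a matrix for each color, and an offset matrix $C_b$ for each dependent core track $b$. For every color or offset matrix $C$ and every $\pi$, include the polynomials
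\begin{gather}
CD_s+D_sC,\qquad M_\pi M_{\pi^{-1}}+I,\label{id1}\\
M_\pi D_s+(D_{s_\pi}+C_{s_\pi})M_\pi.\label{id2}
\end{gather}
Let $P_w$ be the matrix that sends the basis vector at $v$ to the one at $wv$. Then $P_w^{-1}D_bP_w$ is diagonal with entries $b(wv)$. So the diagonal matrix $D_\Psi$ of a condition is a polynomial in the permutations, the colors, $D_\omega$, and the matrices $D_b+C_b$ of the labels. For each rule include $D_\Psi$ or $(P_w+P_{w'})D_\Psi$, written in the unknown matrices. For an actual frame and offsets, column $v$ of this matrix vanishes exactly when the rule holds at $v$. Each row has at most two ones, so the number of violations is at most twice the rank.

(a) Let $\psi$ output the chosen labels and the vectors $P_\pi s$. Use the matrices of the frame, and put the corresponding tracks of $u_0$ on the diagonals of the $C_b$. Then Lemma~\ref{llin}(a) applies.

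(b) On half of $E'$ all polynomials have rank $O(r)$. The values of $s$ on this half form a set of density $2^{-O(r)}$ in $\bb^N$. By concentration on the Hamming cube \cite{marton}, more than half of all vectors lie within distance $O(\sqrt{rN})$ of this set. Every vector is a sum of two such vectors.

Changing one entry of $s$ changes $D_s$ by rank one, and rank is subadditive. Hence $\rk(CD_s+D_sC)=O(\sqrt{rN})$ for all $s$. By Lemma~\ref{lrigid}(a), each $C$ is within rank $O(\sqrt{rN})$ of a diagonal matrix. After this replacement, the same argument applied to \eqref{id2} gives the hypothesis of Lemma~\ref{lrigid}(b) for $M_\pi$, whose rank is $N-O(r)$ by \eqref{id1}. So $M_\pi$ is within rank $O(\sqrt{rN})$ of a permutation matrix, and $M_{\pi^{-1}}$ is as close to its inverse. These replacements define the frame and the offsets. They change the rank of each polynomial by $O(\sqrt{rN})$.
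\end{proof}

\subsection{A Hierarchy of Tori}
We now choose the rules. The permutations are $\sigma,\tau,\kappa$ and $\rho_i^{u,u'}$, for $1\le i\le64$, $0\le u\le1$ and $0\le u'\le3$. The colors give each point two marks $\alpha(v),\beta(v)\in\{0,1\}$ and a class in $\{1,\dots,64\}$, and say whether it is a \emph{seed}. Write $\rho_i^{2,u'}=\rho_i^{0,u'}\sigma$ and $\rho_i^{u,4}=\rho_i^{u,0}\tau$. The \emph{frame rules} at $v$ are:
\begin{enumerate}
\item If $v$ is a seed, then $\sigma v=\tau v=v$ and $\alpha(v)=\beta(v)=1$.
\item At least seven terms of the sequence $v,\kappa v,\dots,\kappa^7v$ are seeds.
\item The points $v$, $\sigma v$ and $\tau v$ have the same class.
\item If $v$ has class $i$, then for $0\le u\le1$ and $0\le u'\le3$,
\begin{gather*}
\sigma\rho_i^{u,u'}v=\rho_i^{u+1,u'}v,\qquad
\tau\rho_i^{u,u'}v=\rho_i^{u,u'+1}v,\\
\alpha(\rho_i^{u,u'}v)=\alpha(v)1_{u=0},\qquad
\beta(\rho_i^{u,u'}v)=\beta(v)1_{u'=0}.
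\end{gather*}
\end{enumerate}
A \emph{torus of width $m$} is a map $\phi:\mathbb Z_m\times\mathbb Z_{m^2}\to[N]$ with
\begin{gather*}
\sigma\phi(a,b)=\phi(a+1,b),\qquad\tau\phi(a,b)=\phi(a,b+1),\\
\alpha(\phi(a,b))=1_{a=0},\qquad\beta(\phi(a,b))=1_{b=0}.
\end{gather*}
The marks make $\phi$ injective. Its image is an orbit of $\sigma$ and $\tau$ with a single doubly marked point, so distinct tori are disjoint. \emph{Row $b$} consists of the points $\phi(\cdot,b)$.

\begin{lemma}\label{ltori}
(a) For every $J\ge1$ there is a frame on $N$ points, $64^J\le N\le\frac87\,64^J$, which is partitioned into tori whose widths are powers of two, and which obeys the frame rules outside a set of $8^J$ points.

(b) If at most $B$ points violate the frame rules, then there are at least $\frac78\,64^{-j}N-2B$ tori of width $2^j$. The tori of widths $1,2,\dots,2^J$ cover all but $8^{-J}N+3\cdot8^JB$ points.
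\end{lemma}
\begin{proof}
(b) Let $n_j$ count the tori of width $2^j$. Rules 1 and 2 give $n_0\ge\frac78(N-B)-B$. A torus $\phi$ with no violating point has a constant class $i$, and by rule 4
\begin{align}\label{double}
\phi'(2a+u,4b+u')=\rho_i^{u,u'}\phi(a,b)
\end{align}
is a torus of twice the width. The pair $(\phi',i)$ determines $\phi$. So $n_{j+1}\ge(n_j-B)/64$, and the first bound follows by induction. A torus of width $2^j$ has $8^j$ points, and summing gives the second bound.

(a) Take $64^{J-j}$ tori of width $2^j$ for $0\le j\le J$, and let those of width one be the seeds. To each torus of width $2^{j+1}$ assign its own $64$ tori of width $2^j$, one of each class. Then \eqref{double} defines each $\rho_i^{u,u'}$ as a partial injection, which we extend to a permutation. Fewer than $64^J/7$ points are not seeds. Let $\kappa$ put each of them in a cycle with seven seeds, and fix the remaining seeds. Only the largest torus can violate a rule.
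\end{proof}

\subsection{Games on the Tori}
Fix an $\EX$-complete language $\Lambda$. We need three known facts.
\begin{itemize}
\item[(F1)] \cite{stv}, \cite[Ch.~19]{ab}. There is a Boolean function $f$, computable in exponential time, with the following property for all large $\ell$. Given any oracle that agrees with $f$ on $99\%$ of $\{0,1\}^\ell$, a probabilistic $\poly(\ell)$-time algorithm decides $\Lambda$ on all inputs of length at most $\sqrt\ell$. (Encode the truth table of $\Lambda$ with a locally decodable code.)
\item[(F2)] \cite{bfl,frs,raz}. Every language in $\EX$ has a two-prover one-round proof system with perfect completeness and soundness error $10^{-3}$. The verifier runs in polynomial time, and its verdict depends only on the input, questions and answers. The honest provers run in exponential time.
\item[(F3)] \cite{rao}. There is $c_0>0$ such that, for every two-prover game with value at most $10^{-3}$ and $m$-bit answers, the probability of winning more than $0.002n$ of $n$ parallel copies is at most $2^{1-c_0n/m}$.
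\end{itemize}

Consider the following game. The verifier takes its first $\ell$ coins as an instance $\xi$ and sends $\xi$ to both provers. With independent coins, it also sends the questions of (F2) for both statements ``$f(\xi)=0$'' and ``$f(\xi)=1$''. The first bit of the first prover's answer is a \emph{claim} for $f(\xi)$. The verifier checks the rest of the two answers as a proof of this claim. Honest provers are always accepted. For any provers, the probability that a false claim is made and accepted is at most $10^{-3}$.

Choose an integer $c$ such that, for $\ell\ge2$, the coins, questions and answers fit in $\ell^c$ bits and can be checked in $\ell^c$ steps on one tape. If $m=\ell^c$ with $\ell\ge2$ a power of two, let $\mathcal G_m$ be this game, with questions padded by zeros to $m$ bits. For other $m$, the questions of $\mathcal G_m$ are zero and its verifier always accepts.

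Introduce labels $q_1,q_2,a_1,a_2$ and the dependencies
\begin{align}\label{provers}
q_1\to a_1,\qquad q_2\to a_2.
\end{align}
Call a torus of width $m$ \emph{correct} if $q_1$ and $q_2$ vanish off row $0$, and if on row $0$ they are the questions of $\mathcal G_m$ for the coins $\omega$ found there, and the answers $a_1,a_2$ found there are accepted.

Correctness can be expressed by rules, as in the Cook--Levin theorem. For $m$ above a constant $m_0$, a one-tape machine checks row $0$ in fewer than $m^2$ steps without leaving the row. It needs $O(m\log m)$ steps to find $\ell$ and $O(m)$ further steps. Add labels for its tableau, with row $b$ holding the configuration at time $b$. The \emph{game rules} say that row $0$ holds the initial configuration, each later row follows from the preceding one, the rejecting state does not occur, and $q_1,q_2$ vanish off row $0$. The marks locate the borders. If $m\le m_0$, a rule of bounded radius sees the whole torus and checks correctness directly. Thus a torus with no violating point is correct, and on a correct torus the tableau can be filled in to satisfy the game rules.

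Applying Proposition~\ref{prules} to the frame rules, the game rules and \eqref{provers}, we obtain the system of our main result.

\begin{theorem}\label{thm}
There are a dependency system and a constant $\gamma>0$ with the following properties.

(a) For every $0<\epsilon<\frac12$ there are a block length $N=O(1/\epsilon^2)$, a set $\Omega\subseteq[N]$ with $d_T|\Omega|\le\epsilon N$, and a function $U_0$ of $X$, of $d_WN$ bits and independent of $T$, such that each $V_i$ is a function of $(Y_i,U_0,T_\Omega)$. If $\PS=\EX$, then $U_0$ has complexity $\poly(1/\epsilon)$.

(b) Let $\delta>0$ be small enough. If there is a $\delta$-good message of complexity $S$, then a program of length and memory $\poly(S/\delta)$ decides $\Lambda$ on all inputs of length at most $\delta^{-\gamma}$.

(c) If $\delta$-good messages of complexity $\poly(1/\delta)$ exist for all small $\delta$, then $\PS=\EX$.
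\end{theorem}
\begin{proof}
(a) Use the frame of Lemma~\ref{ltori}(a) for the least $J$ with $d_T8^{-J}\le\epsilon$. On each torus write the questions, the honest answers and the tableau, setting $a_1=a_2=0$ off row $0$. Then \eqref{provers} holds exactly, and Proposition~\ref{prules}(a) applies. Apart from the honest answers, $U_0$ is computed in polynomial time. If $\PS=\EX$, these answers are computed in polynomial memory.

(b) Let $\ell$ be the largest power of two for which $m=\ell^c=2^j$ satisfies $6\delta\le m^{-40}$. Repeating the message on $\lceil1/\delta\rceil$ independent blocks, we may assume $\delta N\ge1$. Put $r=Nm^{-40}\ge1$. Lemma~\ref{lsol} gives an $r$-solution $E$. Proposition~\ref{prules}(b) gives $E'$, a frame and offsets.

Let $\nu$ be the uniform distribution on $E'$. The mean number of violating points is $O(Nm^{-20})$. Since the frame is fixed, this also bounds the number of points that violate the frame rules. By Lemma~\ref{ltori}(b), the number $n$ of tori of width $m$ satisfies
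\begin{align}\label{many}
n\ge N/(2m^6).
\end{align}

\emph{The provers learn little beyond their questions.} For $i=1,2$, define $\bar q_i$ as a function of $\omega$. On the tori of widths $1,2,\dots,2^{3j}$ it has the value that correctness prescribes for $q_i$, and elsewhere it is zero. These tori have at most $m^9$ points each. By Lemma~\ref{ltori}(b) they cover all but $O(Nm^{-9})$ points. We have $q_i=\bar q_i$ on each of them that has no violating point. So the mean Hamming distance between $q_i$ and $\bar q_i$ is $O(Nm^{-9})$. By \eqref{basic} and \eqref{provers},
\begin{align*}
H(a_i|\bar q_i)&\le H(a_i|q_i)+H(q_i+\bar q_i)\\
&\le r+Nh\big(O(m^{-9})\big)=O(Nm^{-8}).
\end{align*}
Define a second distribution by
\begin{align*}
\nu'(\omega,a_1,a_2)=2^{-N}\,\nu(a_1|\bar q_1(\omega))\,\nu(a_2|\bar q_2(\omega)),
\end{align*}
choosing undefined conditionals arbitrarily. On these variables,
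\begin{align}
D(\nu\|\nu')&\le N-H(\omega)+H(a_1|\bar q_1)+H(a_2|\bar q_2)\nonumber\\
&=O(Nm^{-8}).\label{kl}
\end{align}

\emph{Most claims are true.} Under $\nu'$, the coins outside the $n$ tori of width $m$ are independent shared randomness. So $\nu'$ describes a legitimate strategy for $n$ parallel copies of $\mathcal G_m$. Let $\mathcal F$ be the event that more than $0.002n$ of these copies accept a false claim. Apply (F3) to the game which is won when a false claim is accepted. It gives $\nu'(\mathcal F)\le2^{1-c_0n/m}$. By data processing, \eqref{many} and \eqref{kl},
\begin{align*}
\nu(\mathcal F)\le\frac{D(\nu\|\nu')+1}{c_0n/m-1}=O(1/m).
\end{align*}
A torus whose answers are rejected contains a violating point. The mean fraction of such tori among the $n$ is $O(m^{-14})$.

Draw a block from $\nu$ and one of the $n$ tori uniformly, and let $(\xi,b)$ be its instance and claim. For large $m$ we have shown that $\Pr[b\ne f(\xi)]\le0.003$. The $n$ instances occupy disjoint coordinates of $\omega$, and $H(\omega)\ge N-O(r)$. Hence $H(\xi)\ge\ell-O(r/n)$. By Pinsker's inequality, $\xi$ is within total variation $0.001$ of uniform for large $m$.

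\emph{The program.} Let $\tilde f(\xi)$ be the more likely value of $b$ given $\xi$, with ties and undefined cases set to zero. Then $\Pr[\tilde f(\xi)\ne f(\xi)]\le0.006$, so $\tilde f$ agrees with $f$ on more than $99\%$ of $\{0,1\}^\ell$.

Our program stores the membership program of $E$, the matrices and vectors that define $E'$ inside $E$, the offsets, and the positions of the $n$ tori. These take $\poly(S/\delta)$ bits. It computes $\tilde f(\xi)$ by running through all blocks and counting. It then runs the algorithm of (F1) with oracle $\tilde f$ on every choice of coins and takes the majority. This uses memory $\poly(S/\delta)$. Finally, $\sqrt\ell\ge\delta^{-\gamma}$ for $\gamma=1/(100c)$ and small $\delta$.

(c) By (b), every language in $\EX$ is decided in polynomial memory with polynomial advice. This implies $\PS=\EX$, by an argument from \cite{kl}. The entries of the tableau of an exponential time computation form a language in $\EX$. In polynomial memory, one tries every advice string until the tableau it describes passes all local consistency checks, and then reads off the result.
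\end{proof}

\begin{remark}
Part (b) is unconditional and quantitative. If deciding $\Lambda$ on length $t$ needs program length or memory $2^{t^{\Omega(1)}}$, then $\delta$-good messages need complexity $2^{\delta^{-\Omega(1)}}$. The messages in (a) can be computed in time $2^{\poly(1/\epsilon)}$.
\end{remark}

\begin{remark}
Some hypothesis is needed even to exclude small circuits. If $\EX$ has circuits of polynomial size, then so do the honest provers, and hence so does $U_0$.
\end{remark}

\section{Application to Source Coding with Side Information}
An encoder observes $N$ letters of a finite memoryless source $X$ and sends one message to $k$ decoders. Decoder $i$ has side information $Y_i$ and must reproduce $V_i$. We use the system of Theorem~\ref{thm}. An \emph{$\epsilon$-code} has rate at most $d_W+\epsilon$ and block error probability at most $\epsilon$ at each decoder. Its complexity is that of its message.

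\begin{corollary}\label{c1}
The optimal rate of this source is $d_W$. For every $0<\epsilon<\frac12$ there is a zero-error $\epsilon$-code of block length $O(1/\epsilon^2)$. There are $\epsilon$-codes of complexity $\poly(1/\epsilon)$ for all $\epsilon$ if and only if $\PS=\EX$.
\end{corollary}
\begin{proof}
The first decoder recovers $W$ from the independent side information $T$, so the optimal rate is at least $d_W$. The message $(U_0,T_\Omega)$ of Theorem~\ref{thm}(a) gives the short codes and the ``if'' direction.

Conversely, let $U$ be the message of an $\epsilon$-code. Fano's inequality gives $H(V_i|Y_i,U)\le h(\epsilon)+O(\epsilon N)$. Also
\begin{align*}
I(U;T)\le H(U)-I(U;W|T)\le\epsilon N+H(W|T,U).
\end{align*}
Thus $U$ is $O(\sqrt\epsilon)$-good, and Theorem~\ref{thm}(c) applies.
\end{proof}

\section{Application to Key Agreement}
We use the multiterminal source model of \cite{cn}. Terminals A and B and several helpers each observe $N$ letters of a component of a finite memoryless source, and have private randomness. They speak in turn, for any number of rounds, producing a public transcript $F$. An eavesdropper sees $F$ and her own component $Z$. Then A and B output keys $K,\hat K\in\mathcal K$. The helpers need not learn the key.

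For a target rate $C$, an \emph{$\epsilon$-scheme} satisfies
\begin{gather*}
\log|\mathcal K|\ge N(C-\epsilon),\qquad\Pr[K\ne\hat K]\le\epsilon,\\
\log|\mathcal K|-H(K|F,Z)\le\epsilon N.
\end{gather*}
Secrecy is \emph{perfect} if the last difference is zero. The complexity of a scheme is that of $F$, computed from the whole source and all private random bits.

Take the system of Theorem~\ref{thm}, with the letters of $V_i$ in $\bb^{d_i}$, and put $C=d_T+\sum_id_i$. For each letter let $G_0\in\bb^{d_T}$ and $G_i,R_i\in\bb^{d_i}$, $1\le i\le k$, be uniform and independent of each other and of $X$. Put
\begin{align*}
G=(G_0,\dots,G_k),\quad L=(0,V_1+R_1,\dots,V_k+R_k).
\end{align*}
Terminal A observes $G$, and B observes $\tilde G=G+L$. Helper $0$ observes $X$, and helper $i\ge1$ observes $(Y_i,R_i)$.

\subsection{Eavesdropper with Side Information}
\begin{corollary}\label{c2}
For this source with $Z=G_0+T$, the key capacity is $C$. For every $0<\epsilon<\frac12$ there is an $\epsilon$-scheme of block length $O(1/\epsilon^2)$ with zero error and perfect secrecy. There are $\epsilon$-schemes of complexity $\poly(1/\epsilon)$ for all $\epsilon$ if and only if $\PS=\EX$.
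\end{corollary}
\begin{proof}
For the direct part, helper $0$ announces $(U_0,T_\Omega)$. Each helper $i\ge1$ finds $V_i$ and announces $V_i+R_i$. Then B recovers $G$. The key is $G$ without the letters of $G_0$ in $\Omega$. The letters of $T$ outside $\Omega$ are uniform and independent of $(G,F)$, and $G$ is independent of $F$. So secrecy is perfect. The helpers can find $V_i$ by exhaustive search, so the complexity is polynomial if $\PS=\EX$.

Conversely, consider an $\epsilon$-scheme. The event that the transcript begins with a given string is an intersection of events, each of which involves one terminal's observation and randomness. Given the source and the transcript, the private random strings are therefore independent, and each depends on the source only through its owner's observation. Data processing and Fano's inequality give
\begin{align}
I(G;\tilde G|F,Z)&\ge H(K|F,Z)-H(K|\hat K)\nonumber\\
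&\ge(1-\epsilon)\log|\mathcal K|-\epsilon N-h(\epsilon)\nonumber\\
&\ge N(C-\eta),\label{tight}
\end{align}
where $\eta=O(\sqrt\epsilon)$. The left side is at most $NC$, so the second line shows that the capacity is at most $C$. The same bounds hold with $Z$ omitted. Since $G$ and $\tilde G$ are uniform on $NC$ bits,
\begin{align}\label{three}
I(F;G),\quad I(F;\tilde G),\quad H(L|G,F)\ \le\ \eta N.
\end{align}

This forces A and B to be almost silent. Let $P$ be the joint law of the source and $F$. Obtain $Q$ from $P$ by drawing each message $F_j$ of A or B from $P(F_j|F^{j-1})$, regardless of the speaker's observation. By the chain rule and \eqref{three},
\begin{align*}
D(P\|Q)&=\sum_{j\text{ of A}}I(F_j;G|F^{j-1})+\sum_{j\text{ of B}}I(F_j;\tilde G|F^{j-1})\\
&\le2\eta N.
\end{align*}
Under $Q$, the variable $G$ is independent of $(L,F)$. Moreover, $R_i$ enters the law only through a factor in $(Y_i,R_i,F)$, so $R_i-(Y_i,F)-X$ is a Markov chain. A conditional mutual information is at most the divergence from any law under which it vanishes. Hence, under $P$,
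\begin{align*}
I(G;L|F)\le2\eta N,\qquad I(R_i;X|Y_i,F)\le2\eta N.
\end{align*}
Together with \eqref{three}, this gives
\begin{align}
H(L|F)&\le3\eta N,\label{hl}\\
H(V_i|Y_i,F)&\le H(V_i|Y_i,R_i,F)+2\eta N\le5\eta N.\label{hv}
\end{align}
Finally, \eqref{tight} implies $H(G|F,Z)\ge N(C-\eta)$, and so
\begin{align*}
H(T|F)\ge H(T|F,Z)=H(G_0|F,Z)\ge N(d_T-\eta).
\end{align*}
Thus $F$ is $O(\sqrt\epsilon)$-good. Regarding $G$ and the $R_i$ as further random bits, we can apply Theorem~\ref{thm}(c).
\end{proof}

\subsection{Limited Public Communication}
A limit on the discussion can take the place of the eavesdropper's observation. Let $Z$ be constant, and put $R^*=d_W+\sum_id_i$. We now also require the transcript of an $\epsilon$-scheme to take at most $2^{N(R^*+\epsilon)}$ values.

\begin{corollary}\label{c3}
For this source with constant $Z$, the key capacity at communication rate $R^*$ is $C$. For every $0<\epsilon<\frac12$ there is an $\epsilon$-scheme of block length $O(1/\epsilon^2)$ with zero error and perfect secrecy. There are $\epsilon$-schemes of complexity $\poly(1/\epsilon)$ for all $\epsilon$ if and only if $\PS=\EX$.
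\end{corollary}
\begin{proof}
The scheme above sends $NR^*+d_T|\Omega|$ bits, so the direct part is unchanged. The proofs of \eqref{tight}--\eqref{hv} did not use the form of $Z$. By \eqref{hl}, and by \eqref{hv} for the pair $T\to W$,
\begin{align*}
N(R^*+\epsilon)&\ge I(F;T)+I(F;W|T)+I(F;(R_i)_i|X)\\
&\ge I(F;T)+NR^*-8\eta N.
\end{align*}
So $F$ is again $O(\sqrt\epsilon)$-good, and Theorem~\ref{thm}(c) applies.
\end{proof}

\section{Conclusion and Future Work}
We have given fixed finite sources for compression with several decoders and for key agreement with helpers, whose optimal rates are approached at block length $O(1/\epsilon^2)$ but, unless $\PS=\EX$, not with complexity polynomial in $1/\epsilon$. Under this hypothesis, the guarantees of \cite{gx,la} do not extend to all multi-user problems with short codes. The reason is that a small gap forces a code to contain an approximate permutation structure on its coordinates, and this structure can verify computations exponentially longer than the block.

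It remains open whether the same separation occurs for two terminals without helpers, or for distributed compression with a single decoder. It would also be interesting to find a small or natural example. Finally, our obstruction lies in the encoder, and one may ask for a fixed source with efficient nearly optimal encoders for which every nearly optimal code is hard to decode.

\appendices
\section{Proof of Lemma~\ref{lrigid}}\label{app}
Write $\approx$ for matrices whose difference has rank $O(\lambda)$, and for vectors at Hamming distance $O(\lambda)$.

(a) If $s$ is the indicator of a set $\mathcal I$, then $MD_s+D_sM$ agrees with $M$ on the rows in $\mathcal I$ and the columns outside $\mathcal I$. So every submatrix of $M$ with disjoint row and column sets has rank at most $\lambda$. Choose a largest nonsingular submatrix $M[\mathcal I,\mathcal J]$ of this kind, possibly empty, and put
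\begin{align*}
M'=M+M[\cdot,\mathcal J]\,M[\mathcal I,\mathcal J]^{-1}M[\mathcal I,\cdot].
\end{align*}
Then $M'\approx M$. If $i\ne j$ lie outside $\mathcal I\cup\mathcal J$, then $M'_{ij}=0$, since otherwise row $i$ and column $j$ would extend the submatrix. Thus $M'$ is diagonal apart from at most $2\lambda$ rows and $2\lambda$ columns.

(b) For each $s$ fix a vector $\Phi(s)$ with $MD_s\approx D_{\Phi(s)}M$. Since $\rk M\ge N-\lambda$, either of $D_bM\approx0$ and $MD_b\approx0$ implies $b\approx0$. For all $s,s'$,
\begin{align*}
D_{\Phi(s)+\Phi(s')}M&\approx MD_{s+s'}\approx D_{\Phi(s+s')}M,\\
D_{\Phi(s)}D_{\Phi(s')}M&\approx MD_sD_{s'}\approx D_{\Phi(ss')}M.
\end{align*}
It follows that
\begin{align}\label{hom}
\Phi(s)+\Phi(s')\approx\Phi(s+s'),\quad\Phi(s)\Phi(s')\approx\Phi(ss').
\end{align}
A Boolean function which fails additivity on a fraction $\theta$ of all pairs differs from some linear function on at most a fraction $\theta$ of its inputs \cite{blr,bchks}. Apply this to each coordinate of $\Phi$ and sum. We get a matrix $A$ such that the mean weight of $\Phi(s)+As$, for uniform $s$, is $O(\lambda)$. For a fixed $s$, \eqref{hom} gives
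\begin{align*}
\Phi(s)+As\approx[\Phi(s')+As']+[\Phi(s+s')+A(s+s')].
\end{align*}
Averaging over $s'$ shows that $\Phi(s)\approx As$ for every $s$. Hence $(As)(As')\approx A(ss')$ for all $s,s'$.

If a row of $A$ has at least two ones, the corresponding coordinate of $(As)(As')+A(ss')$ is a nonzero bilinear form. It equals one with probability at least $1/4$. So there are $O(\lambda)$ such rows. Let $s$ be the indicator of the columns that are not hit by any row of weight one. Then $As\approx0$, hence $MD_s\approx0$, hence $s\approx0$. Choosing one row of weight one for each remaining column, we find a permutation matrix $P$ that agrees with $A$ in all but $O(\lambda)$ rows.

Now $MD_s\approx D_{Ps}M=PD_sP^{-1}M$ for all $s$. By (a), $P^{-1}M$ is within rank $O(\lambda)$ of a diagonal matrix. That diagonal matrix has rank $N-O(\lambda)$ and entries in $\bb$. Therefore $P^{-1}M\approx I$, and $M\approx P$.

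\end{document}
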